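# A SHORT PROOF OF THE UNIFORM REDUCTION PRINCIPLE FOR LINEAR FIELDS WITH LONG-RANGE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – We give a short proof of the uniform reduction principle of Doukhan, Lang and Surgailis for weighted empirical processes of linear fields on $\mathbb Z^d$. As in their work, the coefficients are $O(|u|^{-\beta})$ with $d/2<\beta<d$, and the innovations have $2+\delta$ moments and a polynomially decaying characteristic function. Esseen's smoothing inequality reduces the problem to a single exponential sum, so that neither chaining nor bivariate densities are needed. The deviation probability is $O(N^{-\rho})$ whenever $\rho<2\beta-d$ and $\rho\le d\delta/2$.

MSC: 60F17; 60G60

## 1. Introduction and main results

Let $\{\zeta_s,\ s\in\mathbb Z^d\}$ be i.i.d. with mean $0$ and variance $1$, and consider the linear field

$$X_t=\sum_{s\in\mathbb Z^d}b_{s-t}\zeta_s,\qquad t\in\mathbb Z^d,$$

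observed on $A_N=\{1,\dots,N\}^d$. Write $|u|$ for the sup norm. We assume that, for some $\beta\in(d/2,d)$ and $\tau,\delta>0$,

$$|b_u|\le C(1+|u|)^{-\beta},\qquad b_u\ne0\ \text{ for infinitely many }u,\tag{1.1}$$

$$|\psi(a)|\le C(1+|a|)^{-\tau},\qquad \mathbb E|\zeta_0|^{2+\delta}<\infty,\tag{1.2}$$

where $\psi(a)=\mathbb Ee^{ia\zeta_0}$. Then $\phi(a):=\mathbb Ee^{iaX_0}=\prod_u\psi(ab_u)$ decays faster than any power of $|a|$. Hence the distribution function $F$ of $X_0$ has a smooth density $f$, bounded together with each of its derivatives.

Given non-random real weights $\gamma_t=\gamma_{N,t}$ and shifts $\xi_t=\xi_{N,t}$, put

$$S_N^{(\gamma,\xi)}(x)=\sum_{t\in A_N}\gamma_t\{I(X_t\le x+\xi_t)-F(x+\xi_t)+f(x+\xi_t)X_t\},\qquad \sigma_N=N^{3d/2-\beta}.$$

The *uniform reduction principle* says that $S_N^{(\gamma,\xi)}$ is uniformly negligible on the scale $\sigma_N$ of the partial sums of the field.

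The principle goes back to Dehling and Taqqu [3], who proved it by chaining for functions of Gaussian sequences. Ho and Hsing [8] treated causal moving averages by a martingale decomposition. Giraitis, Koul and Surgailis [6] and Giraitis and Surgailis [7] used expansions of bivariate densities. For fields the result is due to Doukhan, Lang and Surgailis [4], who combine all three tools. They attach a filtration to each site $t$, and much of their work goes into the covariances between differences taken in different filtrations.

We prove the following form of their theorem.

THEOREM 1.1. – *Assume* (1.1), (1.2) *and $|\gamma_{N,t}|\le\Gamma$. Let $0<\rho<2\beta-d$ and $\rho\le d\delta/2$. Then for all $\varepsilon>0$ and $N\ge1$,*

$$\mathbb P\Big(\sup_{x\in\mathbb R}|S_N^{(\gamma,\xi)}(x)|>\varepsilon\sigma_N\Big)\le C(\varepsilon)N^{-\rho}.\tag{1.3}$$

*The constant does not depend on the shifts, and depends on the weights only through $\Gamma$.*

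In [4] the shifts are bounded, $\tau=\delta$, and $b_u=B_0(u/|u|)|u|^{-\beta}$ with $B_0$ bounded. Since $b_{ku}=k^{-\beta}b_u$, such coefficients satisfy (1.1), apart from the degenerate case $X_t=b_0\zeta_t$, which has no long memory. We therefore recover [4, Theorem 1.1] and the limit theorem derived from it.

COROLLARY 1.2. – *Under* (1.1), (1.2) *and $|\gamma_{N,t}|\le\Gamma$, the bound* (1.3) *holds with $\rho=\kappa/2$, where $\kappa=\min\{\beta-d/2,\ \beta\delta\}$.*

COROLLARY 1.3. – *Assume* (1.1), (1.2) *and $\sigma_N^{-2}\operatorname{Var}\sum_{t\in A_N}X_t\to c_1^2$. Let $\widehat F_N$ be the empirical distribution function of $\{X_t,\ t\in A_N\}$. Then $N^{\beta-d/2}(\widehat F_N-F)$ converges weakly, in the uniform topology, to $c_1fZ$ with $Z\sim N(0,1)$.*

In the text of [4] available to us, display (1.8) has $\beta d$ in place of $\beta\delta$. This is a misprint: the value computed in [4, Section 3] is the $\kappa$ of Corollary 1.2. The literal reading follows from Theorem 1.1 when $d\delta\ge\beta-d/2$, but it is false in general, as Section 2.2 shows.

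Section 2 contains consequences of the theorem and is not used afterwards. The proof occupies Sections 3–5. It takes no result from [4] and quotes only the classical inequalities of Esseen and of von Bahr–Esseen.

From now on, sums over $t$ run over $A_N$ and $\|\cdot\|_q$ is the norm of $L^q(\mathbb P)$. Constants do not depend on $N$, on the shifts or on the frequency $a$. We use the quantities $w_s=\sum_t|b_{s-t}|$. By (1.1), $w_s\le CN^{d-\beta}$ for $|s|\le2N$ and $w_s\le CN^d|s|^{-\beta}$ for $|s|>2N$, so

$$\sup_sw_s\le CN^{d-\beta},\qquad\sum_sw_s^2\le C\sigma_N^2.\tag{1.4}$$

The Fourier–Stieltjes transform of $S_N^{(\gamma,\xi)}$ is

$$R(a)=\sum_tc_tH(X_t),\qquad c_t=\gamma_te^{-ia\xi_t},\qquad H(x)=e^{iax}-\phi(a)(1+iax).$$

Theorem 1.1 follows from Esseen's inequality and an estimate at one frequency.

LEMMA 1.4. – *Under the assumptions of Theorem* 1.1, *there are $\eta>0$, events $\Omega_N$ not depending on $a$ with $\mathbb P(\Omega_N^c)\le CN^{-\rho}$, and a jointly measurable decomposition $R(a)=U(a)+V(a)$ such that, for all $q\ge1$ and $a\ne0$,*

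$$\|U(a)I(\Omega_N)\|_q+N^{\rho/2}\|V(a)\|_2\le C_q\,(|a|\wedge1)\,\sigma_NN^{-\eta}.$$

The idea is as follows. If $|a|\le N^\eta$, then $H$ is a smooth function with moderate derivatives, and $\mathbb EH(X_0)=\mathbb EH'(X_0)=0$. Conditioning is no longer needed to smooth an indicator. So one arbitrary ordering of the innovations serves all sites, and the martingale differences are orthogonal. If $|a|>N^\eta$, the mixed moments of the $e^{iaX_t}$ are negligible as soon as one site is isolated, and it remains to count the other configurations.

Second moments alone would give convergence in probability. Higher moments are used to obtain the stated rate for $\beta$ near $d$. In that range the argument of [4] needs a supplement as well: the sums in its (3.9)–(3.11) contain $N^d$ diagonal terms, so the bound drawn from them requires $\kappa\le2(d-\beta)$.

Several ingredients have precedents. Our use of Esseen's inequality parallels that of the Erdős–Turán inequality in discrepancy theory. Liu, Xiong and Xu [9] combine Fourier transforms with martingale projections for a fixed integrable function of a causal linear process. Resampling one innovation is the device of Efron and Stein [5] and Wu [11]. The exponential estimate in Section 4 is that of Bercu and Touati [2]. The product bound in Section 5 appears for two sites in [6] and [4, (5.9)], and the counting there is the usual one for finitely dependent fields.

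## 2. Some consequences

### 2.1. Proof of Corollary 1.3

We have

$$N^{\beta-d/2}(\widehat F_N-F)=\sigma_N^{-1}S_N^{(1,0)}-f\,\sigma_N^{-1}\sum_tX_t.$$

The first term tends to zero uniformly in probability. By (1.4), the coefficients of the $\zeta_s$ in $\sum_tX_t$ are uniformly $o(\sigma_N)$. Lindeberg's theorem then gives $\sigma_N^{-1}\sum_tX_t\Rightarrow c_1Z$. □

### 2.2. A lower bound

One large innovation is enough to produce a deviation.

PROPOSITION 2.1. – *Let $b_u=(1\vee|u|)^{-\beta}$ with $d/2<\beta<d$, and let $\zeta_0$ have the Student law with $\alpha>2$ degrees of freedom, scaled to variance $1$. Then, for some $c>0$ and all large $N$,*

$$\mathbb P\Big(\sup_x|S_N^{(1,0)}(x)|>\sigma_N\Big)\ge cN^{d-\alpha\beta(3/2-\beta/d)}.$$

*Proof.* – Condition (1.2) holds with $\tau=1$ and any $\delta<\alpha-2$. Let $x$ maximize $f$, and put $z_N=(K\sigma_N)^{\beta/d}/f(x)$, with $K$ to be chosen. Then $N^dz_N^{-2}\to0$, because $\beta(3/2-\beta/d)>d/2$. Hence $\max_{r\in A_N}|\zeta_r|<z_N$ with probability tending to one.

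Fix $s\in A_N$ and add a number $z\in[2z_N,3z_N]$ to $\zeta_s$. With $\xi_t=-zb_{s-t}$, this turns $S_N^{(1,0)}(x)$ into

$$S_N^{(1,\xi)}(x)+\sum_t\{f(x)-f(x+\xi_t)\}X_t+\sum_t\{F(x+\xi_t)-F(x)-f(x)\xi_t\}.$$

By Theorem 1.1 and (1.4), the first two terms are $O_P(\sigma_N)$, uniformly in $s,z,K$. Every summand of the last term is nonnegative, by the choice of $x$. It is at least $1$ when $|s-t|\le(K\sigma_N)^{1/d}$, since then $f(x)|\xi_t|\ge2$. So the last term is at least $K\sigma_N$ for large $N$. For a large fixed $K$ and all large $N$, the modified field therefore lies, with probability at least $1/2$, in

$$E_s=\big\{S_N^{(1,0)}(x)>\sigma_N,\ \ \zeta_s\in[z_N,4z_N],\ \ |\zeta_r|<z_N\text{ for all }r\in A_N\setminus\{s\}\big\}.$$

Now take $z$ uniform on $[2z_N,3z_N]$ and independent of the field. The density of $\zeta_s+z$ is at most $1/z_N$. On $[z_N,4z_N]$ this is at most $Cz_N^\alpha$ times the density of $\zeta_s$. Thus $\mathbb P(E_s)\ge cz_N^{-\alpha}$, and the $N^d$ events $E_s$ are disjoint. □

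For $d=1$, $\beta=0.9$ and $\alpha=2.1$, the lower bound is $cN^{-0.134}$. The misprinted exponent would give the upper bound $CN^{-0.2}$, a contradiction. Letting $\beta\uparrow d$ and $\alpha\downarrow2+\delta$ also shows that, for $\delta<2$, the number $d\delta/2$ in Theorem 1.1 cannot be replaced by a larger one independent of $\beta$.

## 3. Proofs of Theorem 1.1 and Lemma 1.4

Since $\rho<d$, we may assume $\delta\le2$. Put $p=1+\delta/2\in(1,2]$. By linearity in the weights we may also assume $0\le\gamma_t\le1$, so that $|c_t|\le1$.

We recall Esseen's inequality [10, Chapter V, Theorem 2]. Let $G_1$ be bounded and nondecreasing, let $G_2$ be differentiable and of bounded variation, and let $G_1(\pm\infty)=G_2(\pm\infty)$. Then for every $T>0$, with an absolute constant $C$,

$$\sup_x|G_1(x)-G_2(x)|\le C\int_{-T}^T\Big|\int e^{iax}\,d(G_1-G_2)(x)\Big|\frac{da}{|a|}+\frac CT\sup_x|G_2'(x)|.\tag{3.1}$$

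*Proof of Theorem* 1.1. – Take

$$G_1(x)=\sum_t\gamma_tI(X_t\le x+\xi_t),\qquad G_2(x)=\sum_t\gamma_t\{F(x+\xi_t)-f(x+\xi_t)X_t\}.$$

To check the hypotheses, note that $0\le f(x+h)\le f(x)+hf'(x)+Ch^2$ for all $h$, which forces $|f'|\le C\sqrt f$. The function $\sqrt f$ is integrable, by Cauchy–Schwarz and $\mathbb EX_0^2<\infty$. So $f$ has bounded variation, vanishes at $\pm\infty$, and satisfies $\int e^{iax}df(x)=-ia\phi(a)$. In particular, the transform of $G_1-G_2=S_N^{(\gamma,\xi)}$ is indeed $R$.

With $T=N^d$, inequality (3.1) gives $\sup_x|S_N^{(\gamma,\xi)}(x)|\le J_1+J_2$, where

$$J_1=C\int_{-T}^T|U(a)|\frac{da}{|a|},\qquad J_2=C\int_{-T}^T|V(a)|\frac{da}{|a|}+CN^{-d}\sum_t(1+|X_t|).$$

We have $\int_{-T}^T(|a|\wedge1)\,da/|a|=2+2d\log N$ and $\sigma_NN^{-\rho/2}\ge1$. Lemma 1.4 and Minkowski's inequality therefore yield

$$\|J_1I(\Omega_N)\|_q\le C_q\sigma_NN^{-\eta/2},\qquad\|J_2\|_2\le C\sigma_NN^{-\rho/2}.$$

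By Markov's inequality, the probability in (1.3) is at most

$$\mathbb P(\Omega_N^c)+C_q\varepsilon^{-q}N^{-q\eta/2}+C\varepsilon^{-2}N^{-\rho}.$$

It remains to take $q\ge2\rho/\eta$. □

We now construct the decomposition of $R$. List the points of $\mathbb Z^d$ in any sequence. Let $\mathcal F_{s-}$ be generated by the innovations listed before $\zeta_s$, and $\mathcal F_s$ by these and $\zeta_s$. The operators

$$P_sZ=\mathbb E[Z\mid\mathcal F_s]-\mathbb E[Z\mid\mathcal F_{s-}]$$

are mutually orthogonal projections in $L^2$. Every centered square integrable function $Z$ of the innovations equals $\sum_sP_sZ$. Thus, for $1\le\ell\le N$,

$$R(a)=\sum_sU_s+\sum_sV_s,\qquad U_s=\sum_{t:\,|s-t|\le\ell}c_tP_sH(X_t),\qquad V_s=\sum_{t:\,|s-t|>\ell}c_tP_sH(X_t).$$

Note that $U_s=0$ outside $Q_N=\{s:|s|\le2N\}$. Put

$$n=\#Q_N=(4N+1)^d,\qquad\Omega_N=\Big\{\sum_{s\in Q_N}\zeta_s^2\le2n\Big\}.$$

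The next three estimates hold for all $a\neq0$ and are proved in Sections 4 and 5.

LEMMA 3.1. – *For every $q\ge1$,* $\ \big\|I(\Omega_N)\sum_sU_s\big\|_q\le C_q|a|\,\ell^{d-\beta}N^{d/2}$.

LEMMA 3.2. – *With $\nu=\min\{2\beta-d,\beta\delta\}$,* $\ \big\|\sum_sV_s\big\|_2\le C(|a|+a^2)\,\ell^{-\nu/2}\sigma_N$.

LEMMA 3.3. – *For all integers $m,k\ge1$,* $\ \mathbb E\big|\sum_tc_te^{iaX_t}\big|^{2m}\le C_{m,k}\big(N^{dm}+N^{2dm}|a|^{-k}\big)$.

*Proof of Lemma* 1.4. – The von Bahr–Esseen inequality [1] states that $\mathbb E|\sum Z_j|^p\le2\sum\mathbb E|Z_j|^p$ for independent centered $Z_j$ and $1\le p\le2$. Applied to the variables $\zeta_s^2-1$, it gives

$$\mathbb P(\Omega_N^c)\le Cn^{1-p}\le CN^{-d\delta/2}\le CN^{-\rho}.$$

Since $\beta>d/2$, we have $\rho<\nu$. Fix $\theta\in(\rho/\nu,1)$, put $\ell=N^\theta$, and choose $\eta>0$ so small that

$$\ell^{d-\beta}N^{d/2}\le\sigma_NN^{-2\eta},\qquad N^{\rho/2}\ell^{-\nu/2}\le N^{-3\eta}.\tag{3.2}$$

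If $|a|\le N^\eta$, take $U(a)=\sum_sU_s$ and $V(a)=R(a)-U(a)$. These are jointly measurable, since the conditional expectations are integrals over the remaining innovations. As $|a|\le(|a|\wedge1)N^\eta$ and $a^2\le(|a|\wedge1)N^{2\eta}$, the claim follows from Lemmas 3.1 and 3.2 and from (3.2).

If $|a|>N^\eta$, take

$$U(a)=\sum_tc_te^{iaX_t},\qquad V(a)=-\phi(a)\sum_tc_t(1+iaX_t).$$

Lemma 3.3 with $2m\ge q$ and $k\ge dm/\eta$ gives $\|U(a)\|_q\le C_qN^{d/2}$. The rapid decay of $\phi$ gives $\|V(a)\|_2\le CN^d|a\phi(a)|\le C$. This suffices, because $N^{\rho/2}\le N^{d/2}\le\sigma_NN^{-\eta}$. □

## 4. Proofs of Lemmas 3.1 and 3.2

Let $g:\mathbb R\to\mathbb C$ be $L$-Lipschitz. The variable $Y_{t,s}=X_t-b_{s-t}\zeta_s$ does not involve $\zeta_s$, so $P_sg(Y_{t,s})=0$. Since $|g(X_t)-g(Y_{t,s})|\le L|b_{s-t}\zeta_s|$ and $\mathbb E|\zeta_s|\le1$, we get

$$|P_sg(X_t)|\le L|b_{s-t}|(1+|\zeta_s|).\tag{4.1}$$

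We apply this to $H$, with $L=2|a|$, and to $H'(x)=ia(e^{iax}-\phi(a))$, with $L=a^2$.

*Proof of Lemma* 3.1. – By (4.1) and (1.1), $|U_s|\le\Lambda(1+|\zeta_s|)$ with $\Lambda=C|a|\ell^{d-\beta}$. Fix $\omega\in\{\pm1,\pm i\}$. The variables

$$D_s=\frac{\operatorname{Re}(\omega U_s)}{\Lambda\sqrt n},\qquad s\in Q_N,$$

are martingale differences with $D_s^2/2\le(1+\zeta_s^2)/n$.

For real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$. Indeed, the derivative of $(1+y+y^2/2)e^{y^2/2-y}$ is $\tfrac12y(2+y+y^2)e^{y^2/2-y}$, which has the sign of $y$. Hence

$$\mathbb E\big[e^{D_s-D_s^2/2}\mid\mathcal F_{s-}\big]\le1+2/n,$$

and successive conditioning gives $\mathbb E\exp\sum_s(D_s-D_s^2/2)\le e^2$. On $\Omega_N$ we have $\sum_sD_s^2/2\le3$, so

$$\mathbb E\Big[I(\Omega_N)\exp\sum_sD_s\Big]\le e^5.$$

Using all four values of $\omega$, we obtain $\|I(\Omega_N)\sum_sU_s\|_q\le C_q\Lambda\sqrt n$. □

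*Proof of Lemma* 3.2. – Put $\bar b_u=b_uI(|u|>\ell)$ and

$$W_s=\sum_tc_t\bar b_{s-t}H'(X_t).$$

Fix $s$. Let $\zeta'$ be a copy of $\zeta_0$ independent of all the innovations, and put $X_t'=Y_{t,s}+b_{s-t}\zeta'$. The field $\{X_t'\}$ has the law of $\{X_t\}$ and is independent of $\zeta_s$. Therefore

$$\Big\|\zeta_s\sum_tc_t\bar b_{s-t}H'(X_t')\Big\|_2=\|W_s\|_2.$$

Next, $|H'(x)-H'(y)|\le|a|\min\{2,|a||x-y|\}\le2|a|^p|x-y|^{p-1}$. Integrating $H'$ from $Y_{t,s}$ to $X_t$ gives

$$\big|H(X_t)-H(Y_{t,s})-b_{s-t}\zeta_sH'(X_t')\big|\le2|ab_{s-t}|^p(|\zeta_s|+|\zeta'|)^p.$$

The right side is square integrable because $2p=2+\delta$. The projection $P_s$ annihilates $H(Y_{t,s})$ and contracts $L^2$, and $|\bar b_u|^p\le C\ell^{-\beta\delta/2}|b_u|$. Consequently,

$$\|V_s\|_2\le\|W_s\|_2+C|a|^p\ell^{-\beta\delta/2}w_s.\tag{4.2}$$

Since $\mathbb EH'(X_t)=0$, the variable $W_s$ is centered, and we can project once more. By (4.1) and Cauchy–Schwarz,

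$$\|W_s\|_2^2=\sum_r\|P_rW_s\|_2^2\le4a^4\sum_r\Big(\sum_t|\bar b_{s-t}||b_{r-t}|\Big)^2\le4a^4\sum_rw_r\sum_t\bar b_{s-t}^{\,2}|b_{r-t}|.$$

Summing over $s$ and using $\sum_u\bar b_u^{\,2}\le C\ell^{d-2\beta}$, we get $\sum_s\|W_s\|_2^2\le Ca^4\ell^{d-2\beta}\sum_rw_r^2$. The $V_s$ are orthogonal, so (4.2) and (1.4) give

$$\Big\|\sum_sV_s\Big\|_2^2\le C\big(a^4\ell^{d-2\beta}+|a|^{2p}\ell^{-\beta\delta}\big)\sigma_N^2.$$

As $|a|^p\le|a|+a^2$, the lemma follows. □

## 5. Proof of Lemma 3.3

Expand the moment as a sum over $(t_1,\dots,t_{2m})\in A_N^{2m}$. With $\epsilon_j=(-1)^j$, the modulus of each term is at most

$$\Big|\mathbb E\exp\Big(ia\sum_j\epsilon_jX_{t_j}\Big)\Big|=\prod_s\Big|\psi\Big(a\sum_j\epsilon_jb_{s-t_j}\Big)\Big|\le1.\tag{5.1}$$

By (1.1), there is a finite set $K\subset\mathbb Z^d$ with $\tau\cdot\#K\ge k$ and $\lambda:=\min_{u\in K}|b_u|>0$. Choose $L$ so that $|b_{u+v}|\le\lambda/(4m)$ whenever $u\in K$ and $|v|>L$. Join two distinct indices $j,h$ by an edge if $|t_j-t_h|\le L$.

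Suppose some index $h$ is isolated. Then $|\sum_j\epsilon_jb_{s-t_j}|\ge\lambda/2$ for every $s\in t_h+K$. Keeping only these factors and using (1.2), we bound (5.1) by $C|a|^{-k}$. There are at most $N^{2dm}$ such terms.

If no index is isolated, the graph has at most $m$ components. Within a component, all the points $t_j$ lie within distance $2mL$ of one another. There are therefore at most $CN^{dm}$ such terms, each of modulus at most $1$. This proves Lemma 3.3 and completes the proof of Theorem 1.1. □
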